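\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{Transient Response Bound for Low-Dimensional Retrofit Control:\\ Projection Residual Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{Preprint, January 2027}{}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the $l_2$-performance bound of Ishizaki, Koike, and Imura for low-dimensional retrofit control.
The bound concerns a switching controller added to a discrete-time linear system that is already stabilized by static output feedback.
It assumes that the projected design model is stable with and without its final state feedback, that the image of the projection contains the initial deflection and the retrofit input directions, and that its kernel is invisible at the local output over a finite horizon.
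The original proof passes through a state-space expansion and an auxiliary compensator driven by an unmeasured signal.
We replace both by two elementary identities for the implemented system.
The constants in the bound are unchanged, and the horizon of the kernel condition is shortened by one step.
An example shows that it cannot in general be shortened by another.
\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{arge} control systems are usually upgraded piece by piece.
In a power network, for example, one may wish to damp the oscillation caused by a local fault without touching the frequency controller already in service.
A controller added for such a purpose is called a retrofit controller.
Ishizaki, Koike, and Imura \cite{IKI} construct one from a projected model of low dimension.
Their main result \cite[Theorem~4]{IKI} bounds the $l_2$-norm of the plant state by a product $\gamma_K\epsilon$, where $\epsilon$ is the performance level attained on the model and $\gamma_K$ is independent of the retrofit gains.

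The purpose of this paper is to prove that theorem by a shorter route.
The proof in \cite{IKI} first introduces an auxiliary compensator driven by an unmeasured function of the plant state.
It then changes coordinates, using a basis complementary to the projection, to obtain a cascade called the hierarchical state-space expansion.
Finally, an iteration on Markov parameters shows that the unmeasured signal can be deleted while output feedback is active, so that the analysis applies to the controller actually implemented.

None of these three steps is needed.
We feed the actual retrofit input to the design model and make two observations.
First, the compensator state and the model state add up to a projected simulation of the plant.
Its residual lies in the kernel of the projection, so the controller cannot distinguish the plant from the model before it switches.
Second, the plant and the model have the same initial value and the same forcing, up to the embedding of the model.
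Comparing their $z$-transforms therefore gives $\gamma_K$ in one line.
The hypotheses are the stability and subspace conditions of \cite{IKI}, listed in Section~\ref{secpf}, with one condition slightly relaxed.
The proof uses no result of \cite{IKI}, and its only analytic tools are the triangle inequality and Parseval's identity.

Let us place the argument among earlier work on retrofit control.
The controller, the design model, and the theorem are due to \cite{IKI}, as is the splitting of the model norm at the switching time, which we repeat in condensed form.
The subsequent development in \cite{ISISJ} again relies on a cascade realization.
A constrained Youla parameterization is used in \cite{IKSI,ISIKI} to treat time-invariant controllers that satisfy an exact decoupling identity.
That framework does not directly cover the switching controller of \cite{IKI}, whose compensation is exact only for a finite time.
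We know of no proof of the present bound that avoids the expansion.

Our tools come from model reduction.
It is standard that a projection error obeys the full-order dynamics driven by the residual; see \cite{HO} and, for a discrete-time control loop, \cite{LP}.
The finite-horizon output matching that results is a time-domain form of Markov parameter matching \cite{VS}.
Products resembling our factorization of the transfer matrix occur in reduction error formulas, e.g., in \cite{TN}.
The contribution here is to apply the residual equation to the sum of the compensator and model states, and to see that this and the factorization suffice.

The rest of the paper proceeds as follows.
Section~\ref{secpf} specifies the control system and the design criteria.
Section~\ref{secan} proves the two identities and the bound, and then gives two generalizations.
Section~\ref{secex} examines the kernel condition through an example, and Section~\ref{seccon} concludes.

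\textit{Notation:}
The symbol $\|\cdot\|$ stands for the Euclidean norm and its induced matrix norm.
A square matrix is stable if its eigenvalues lie in the open unit disk.
For a sequence $f_t$, we write
\[
\textstyle
\|f_t\|_{l_2[T]}^2:=\sum_{t=0}^{T}\|f_t\|^2,\quad
\|f_t\|_{l_2}^2:=\sum_{t=0}^{\infty}\|f_t\|^2,
\]
and $f(z):=\sum_{t\geq0}f_tz^{-t}$, regarded as a formal series until convergence is established.
For a stable proper transfer matrix $W$, we set $\|W\|_{h_\infty}:=\sup_\theta\|W(e^{j\theta})\|$.
The $i$th column of $I$ is $e_i$, and $e_\J$ collects the columns with indices in $\J$.

\section{Problem Formulation}\label{secpf}

\subsection{Description of Retrofit Control System}

Let us consider the $n$-dimensional system
\begin{equation}\label{plant}
\Sigma:\ x_{t+1}=Ax_t+Bu_t,\quad y_t=Cx_t
\end{equation}
with the input $u_t=v_t+e_\J\hat v_t$.
The preexisting controller is
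\begin{equation}\label{pre}
K:\ v_t=Fy_t,
\end{equation}
and $\hat v_t$ is the retrofit input, which acts at the ports $\J$.
We abbreviate
\[
A_K:=A+BFC,\quad B_\J:=Be_\J,\quad C_\J:=e_\J^\T C.
\]
The initial state is an unknown element of
\[
\bar{\mathcal X}:=\{x_0\in\mathcal X:\|x_0\|\leq1\},
\]
where $\mathcal X\subseteq\mathbb R^n$ is a given domain of local deflections.

Take $P\in\mathbb R^{n\times\hat n}$ and $P^\dagger\in\mathbb R^{\hat n\times n}$ with $P^\dagger P=I$, and put
\[
\hat A:=P^\dagger AP,\quad \hat B:=P^\dagger B_\J,\quad \hat C:=C_\J P.
\]
The retrofit controller $\pi$ of \cite{IKI} consists of the compensator
\begin{equation}\label{comp}
\left\{
\begin{aligned}
\hat x_{t+1}&=\hat A\hat x_t+P^\dagger Bv_t,\qquad \hat x_0=0\\
\hat y_t&=e_\J^\T y_t-\hat C\hat x_t
\end{aligned}
\right.
\end{equation}
followed by the observer-based controller
\begin{equation}\label{obs}
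\left\{
\begin{aligned}
\hat z_{t+1}&=\hat A\hat z_t+\hat B\hat v_t+\sigma_t\hat H(\hat y_t-\hat C\hat z_t)\\
\hat v_t&=\sigma_t\hat F\hat z_t+(1-\sigma_t)\hat G\hat z_t.
\end{aligned}
\right.
\end{equation}
Here $\sigma_t=1$ for $t<\tau$ and $\sigma_t=0$ for $t\geq\tau$, with a given integer $\tau\geq1$.
The initial guess $\hat z_0$ is arbitrary.

We make the following assumptions.
\begin{itemize}
\item[(i)] $A_K$, $\hat A$, and $\hat A+\hat B\hat G$ are stable.
\item[(ii)] $\mathcal X\subseteq\im P$ and $\im B_\J\subseteq\im P$.
\item[(iii)] $\ker P^\dagger\subseteq\ker C_\J A^k$ for $0\leq k\leq\tau-2$.
\end{itemize}
All three follow from the standing assumptions of \cite[Section~III-B]{IKI}, where the inclusion in (iii) is required also for $k=\tau-1$.

\subsection{Performance Analysis Problem}

The gains are designed on the model
\begin{equation}\label{model}
\hat\xi_{t+1}=\hat A\hat\xi_t+\hat B\hat v_t,\quad \hat\xi_0=P^\dagger x_0.
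\end{equation}
If $\hat y_t$ in (\ref{obs}) is replaced with $\hat C\hat\xi_t$, we obtain, for $t<\tau$, the design loop
\begin{equation}\label{loop}
\begin{bmatrix}\hat\xi_{t+1}\\ \hat z_{t+1}\end{bmatrix}
=
\begin{bmatrix}\hat A&\hat B\hat F\\ \hat H\hat C&\hat A+\hat B\hat F-\hat H\hat C\end{bmatrix}
\begin{bmatrix}\hat\xi_t\\ \hat z_t\end{bmatrix}.
\end{equation}
The gains $\hat F$ and $\hat H$ are chosen so that, for every $x_0\in\bar{\mathcal X}$, the solution of (\ref{loop}) starting from $(P^\dagger x_0,\hat z_0)$ satisfies
\begin{equation}\label{spec1}
\begin{aligned}
\|\hat\xi_t-\hat z_t\|_{l_2[\tau-1]}&\leq\gamma_1,&\ \|\hat\xi_\tau-\hat z_\tau\|&\leq\delta_1,\\
\|\hat z_t\|_{l_2[\tau-1]}&\leq\gamma_2,&\ \|\hat z_\tau\|&\leq\delta_2.
\end{aligned}
\end{equation}
The gain $\hat G$ is chosen so that
\begin{equation}\label{spec2}
\|(\hat A+\hat B\hat G)^tw\|_{l_2}\leq\gamma_3\|w\|,\quad\forall w\in\mathbb R^{\hat n}.
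\end{equation}
Furthermore, let $q_0$ be the largest eigenvalue of the solution of $\hat A^\T Q\hat A+I=Q$.
Since $Q=\sum_{t\geq0}(\hat A^t)^\T\hat A^t$, we have
\begin{equation}\label{gram}
\|\hat A^tw\|_{l_2}\leq\sqrt{q_0}\,\|w\|,\quad\forall w\in\mathbb R^{\hat n}.
\end{equation}

The problem is to convert these estimates for the model into an estimate of $\|x_t\|_{l_2}$ for the actual closed-loop system composed of $\Sigma$, $K$, and $\pi$.

\section{Retrofit Control System Analysis}\label{secan}

\subsection{Two Identities Between Plant and Model}

From now on, $\hat\xi_t$ denotes the solution of (\ref{model}) driven by the same input $\hat v_t$ that is applied to $\Sigma$.
By (ii), we have
\begin{equation}\label{same}
x_0=P\hat\xi_0,\quad B_\J=P\hat B.
\end{equation}
We first identify the signal received by the observer.

\begin{proposition}\label{propout}
Assume (ii) and (iii), and let $x_0\in\mathcal X$.
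For any input sequences $v_t$ and $\hat v_t$, the output of (\ref{comp}) satisfies $\hat y_t=\hat C\hat\xi_t$ for $0\leq t<\tau$.
\end{proposition}

\begin{IEEEproof}
Let $r_t:=P(\hat x_t+\hat\xi_t)$.
Adding the state equations in (\ref{comp}) and (\ref{model}) gives $r_{t+1}=PP^\dagger(Ar_t+Bu_t)$.
Subtracting this from (\ref{plant}), we obtain
\begin{equation}\label{res}
x_{t+1}-r_{t+1}=A(x_t-r_t)+\rho_t,
\end{equation}
where $\rho_t:=(I-PP^\dagger)(Ar_t+Bu_t)$ lies in $\ker P^\dagger$.
Since $r_0=x_0$, it follows that
\[
\hat y_t-\hat C\hat\xi_t=C_\J(x_t-r_t)=\sum_{k=0}^{t-1}C_\J A^k\rho_{t-1-k}.
\]
For $t<\tau$, every term vanishes by (iii).
\end{IEEEproof}

Next, we express the plant state in terms of the model state.

\begin{proposition}\label{propfac}
Assume (ii), and let $x_0\in\mathcal X$.
For any input sequence $\hat v_t$, the state of $\Sigma$ under $K$ satisfies $x(z)=W_K(z)\hat\xi(z)$, where
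\begin{equation}\label{W}
\begin{aligned}
W_K(z)&:=(zI-A_K)^{-1}P(zI-\hat A)\\
&\phantom{:}=(zI-A_K)^{-1}(A_K-PP^\dagger A)P+P.
\end{aligned}
\end{equation}
\end{proposition}

\begin{IEEEproof}
Transform $x_{t+1}=A_Kx_t+B_\J\hat v_t$ and (\ref{model}).
By (\ref{same}),
\begin{equation}\label{fac}
(zI-A_K)x(z)=P\bigl(z\hat\xi_0+\hat B\hat v(z)\bigr)=P(zI-\hat A)\hat\xi(z).
\end{equation}
The two expressions in (\ref{W}) agree because $P(zI-\hat A)=(zI-A_K)P+(A_K-PP^\dagger A)P$.
\end{IEEEproof}

Both propositions hold for arbitrary $\hat v_t$.
Hence they apply in particular to the input generated by $\pi$ in closed loop.

\subsection{Performance Bound}

We can now prove the following theorem, which contains \cite[Theorem~4]{IKI} with the same constants.

\begin{theorem}\label{thm}
Assume (i)--(iii), and suppose that $\hat F$, $\hat G$, and $\hat H$ satisfy (\ref{spec1}) and (\ref{spec2}).
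Then the closed-loop system composed of $\Sigma$ in (\ref{plant}), $K$ in (\ref{pre}), and $\pi$ in (\ref{comp}) and (\ref{obs}) is internally stable, and
\begin{equation}\label{bound}
\|x_t\|_{l_2}\leq\gamma_K\epsilon,\quad\forall x_0\in\bar{\mathcal X},
\end{equation}
where $\gamma_K:=\|W_K\|_{h_\infty}$ for $W_K$ in (\ref{W}), and
\[
\epsilon:=\sqrt{(\gamma_1+\gamma_2)^2+(\sqrt{q_0}\,\delta_1+\gamma_3\delta_2)^2}.
\]
\end{theorem}

\begin{IEEEproof}
For $t\geq\tau$, the dynamics of $(\hat z_t,x_t,\hat x_t,\hat\xi_t)$ is time-invariant and block triangular, with the stable diagonal blocks $\hat A+\hat B\hat G$, $A_K$, $\hat A$, and $\hat A$.
Thus all four signals decay exponentially from any initial values.
This proves internal stability, and the $z$-transforms converge on the unit circle.

Let $x_0\in\bar{\mathcal X}$.
By Proposition~\ref{propout}, the actual pair $(\hat\xi_t,\hat z_t)$ obeys (\ref{loop}) for $t<\tau$, and so satisfies (\ref{spec1}).
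In particular, $\|\hat\xi_t\|_{l_2[\tau-1]}\leq\gamma_1+\gamma_2$.
After the switch, $\hat\xi_t-\hat z_t$ evolves by $\hat A$, so that
\[
\hat\xi_{\tau+t}=\hat A^t(\hat\xi_\tau-\hat z_\tau)+(\hat A+\hat B\hat G)^t\hat z_\tau,\quad t\geq0.
\]
By (\ref{spec1})--(\ref{gram}), this sequence has $l_2$-norm at most $\sqrt{q_0}\,\delta_1+\gamma_3\delta_2$.
Adding the squares of the two bounds gives
\begin{equation}\label{xibound}
\|\hat\xi_t\|_{l_2}\leq\epsilon.
\end{equation}
Finally, Proposition~\ref{propfac} and Parseval's identity yield
\[
\|x_t\|_{l_2}^2=\frac1{2\pi}\int_0^{2\pi}\|W_K(e^{j\theta})\hat\xi(e^{j\theta})\|^2d\theta
\leq\gamma_K^2\|\hat\xi_t\|_{l_2}^2,
\]
which proves (\ref{bound}).
\end{IEEEproof}

The second line of (\ref{W}) is the transfer matrix that defines $\gamma_K$ in \cite{IKI}.
The first line explains its form: the factor $zI-\hat A$ recovers the forcing from the model state, $P$ embeds that forcing, and $(zI-A_K)^{-1}$ propagates it through the preexisting loop.
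The gains $\hat F$, $\hat G$, and $\hat H$ enter none of these operations.

\subsection{Generalization}

The two extensions below are discussed in \cite[Section~III-D]{IKI}.
Each requires only a small change in the argument above.

First, let us drop the inclusion $\mathcal X\subseteq\im P$, and assume in exchange that (iii) holds also for $k=\tau-1$, as in \cite{IKI}.
The recursion (\ref{res}) now starts from $d_0:=(I-PP^\dagger)x_0\in\ker P^\dagger$.
This adds the term $C_\J A^td_0$ to $\hat y_t-\hat C\hat\xi_t$, and that term vanishes for $t<\tau$.
Hence (\ref{xibound}) remains valid.
In (\ref{fac}), the right-hand side acquires the term $zd_0$, whose contribution to $x_t$ is $A_K^td_0$.
Therefore
\[
\|x_t\|_{l_2}\leq\gamma_K\epsilon+\|A_K^td_0\|_{l_2},\quad\forall x_0\in\bar{\mathcal X}.
\]

Second, returning to (ii) and (iii), let us replace (\ref{pre}) with any causal controller having a fixed initial state.
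The derivation of (\ref{xibound}) is unaffected, because Proposition~\ref{propout} allows arbitrary $v_t$.
Eliminating $\hat v_t$ by (\ref{model}) and (\ref{same}) gives the time-domain form of (\ref{fac}),
\[
x_{t+1}=Ax_t+Bv_t+P(\hat\xi_{t+1}-\hat A\hat\xi_t),\quad x_0=P\hat\xi_0.
\]
Together with the preexisting controller, this defines a map from $\hat\xi_t$ to $x_t$ that does not involve the retrofit gains.
If that map has a finite $l_2$-gain, then (\ref{bound}) holds with $\gamma_K$ equal to this gain.

\section{Illustrative Example}\label{secex}

We show, for every $\tau\geq2$, that (\ref{bound}) can fail if the last inclusion in (iii) is omitted.
Let $n=\tau$, and consider the single-input single-output delay line
\[
Ae_i=e_{i+1}\ (i<\tau),\quad Ae_\tau=0,\quad B=e_1,\quad C=e_\tau^\T
\]
with $\J=\{1\}$, $F=0$, and $\mathcal X=\im e_1$.
Let $P$ be the identity matrix with its second column deleted, and let $P^\dagger=P^\T$.
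Then (ii) holds and $\ker P^\dagger=\im e_2$.
The number $CA^ke_2$ is zero for $0\leq k\leq\tau-3$ and one for $k=\tau-2$, so only the last inclusion in (iii) is violated.

For a real parameter $h$, we choose
\[
\hat F=0,\quad \hat G=\tfrac12\hat B^\T,\quad \hat H=h\hat B,\quad \hat z_0=0.
\]
The matrices in (i) are lower triangular with diagonal entries in $\{0,\frac12\}$, and hence are stable.
Since $\hat A\hat B=0$, $\hat C\hat B=0$, and $\hat\xi_0\in\im\hat B$, the design loop (\ref{loop}) has $\hat\xi_t=0$ for $t\geq1$ and $\hat z_t=0$ throughout.
Thus (\ref{spec1}) holds with $\gamma_1=1$ and $\gamma_2=\delta_1=\delta_2=0$.
This gives $\epsilon=1$ for every $h$, and $\gamma_K$ is also independent of $h$.

In the actual loop with $x_0=e_1$, we have $\hat x_t=0$ and $x_t=e_{t+1}$ for $t<\tau$.
The first nonzero measurement is $\hat y_{\tau-1}=1$, which arrives one step before the switch.
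Consequently $\hat z_\tau=h\hat B$, $\hat v_\tau=h/2$, and $x_{\tau+1}=(h/2)e_1$.
Hence $\|x_t\|_{l_2}\geq|h|/2$, and (\ref{bound}) fails whenever $|h|>2\gamma_K$.

\section{Concluding Remarks}\label{seccon}

We have proved the performance bound of \cite{IKI} under assumptions (i)--(iii), working only with the implemented controller and its design model.
The residual equation (\ref{res}) shows that the design estimates hold in the actual loop, and the identity (\ref{fac}) transfers them to the plant state.
The proof still assumes that $\hat A$ is stable.
How to choose a projection of small rank that satisfies (ii) and (iii) and has this property, a question raised in \cite{IKI}, is not addressed here.

\end{document}
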